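# Universally consistent upper bounds for Bermudan options with a single inner sample per state

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Monte Carlo estimates of the price of a Bermudan option whose expectation is at least the true price. The usual dual estimate is universally consistent only if the number $l$ of inner samples per state tends to infinity. We replace its pathwise maximum by a quadratic majorant that can be estimated without bias. This gives upper bounds with $l=1$ which converge almost surely and in $L_1$ for every $\mathbb R^d$-valued Markov process with integrable payoffs.

For bounded payoffs, $n$ outer paths, and bounded approximate continuation values whose $L_4$ errors sum to at most a given $\delta$, the root mean squared error is at most of order $\delta+l^{-1/2}n^{-1/4}$. Faster rates hold under a margin condition with exponent below two. The number of exercise dates enters the constants through at most a squared logarithm. Apart from this factor, for $\delta\le1$ and at least four dates, the rates are optimal among all estimates that use the same samples and are biased high for every Markov process.

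*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 62C20.

*Key words and phrases:* Bermudan options, dual method, minimax rate, nested Monte Carlo, universal consistency.

## 1 Introduction

Upper bounds on the price of a Bermudan option are usually more expensive to simulate than lower bounds, because they require a simulation within the simulation. This article asks how much of this nesting is needed.

Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process, $T\ge1$, and let $f_t$ be the discounted payoff at date $t$. The price is

$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau),$$

where $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. We have $V_0=\mathbf Ev_0(X_0)$, where the value functions $v_t$ and the continuation values $q_t$ satisfy

$$v_T=f_T,\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\},\qquad v_t=\max\{f_t,q_t\}\quad(t<T).$$

The dual method of Rogers (2002) and Haugh and Kogan (2004) uses the inequality

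$$V_0\le \mathbf E\max_{0\le t\le T}\big(f_t(X_t)-M_t\big),\tag{1}$$

which holds by optional stopping for every martingale with $M_0=0$. Given approximations $g_t$ of $q_t$, put $u_t=\max\{f_t,g_t\}$ and $u_T=f_T$. The usual estimate averages

$$\max_{0\le t\le T}\Big(f_t(X_t)-\sum_{s=1}^t\Big(u_s(X_s)-\frac1l\sum_{j=1}^l u_s(X_s^{(j)})\Big)\Big)\tag{2}$$

over $n$ outer paths. Here the inner samples $X_s^{(j)}$ are new successors of $X_{s-1}$.

Kohler (2009, Theorem 1) proved that this estimate tends to $V_0$ in probability if the payoffs are bounded, the $g_t$ are bounded and $L_2$-consistent regression estimates, $n\to\infty$ and $l/\log n\to\infty$. Some growth of $l$ is unavoidable for (2). For fixed $l$ it can have a positive bias that does not depend on $n$, even if $g=q$ (see Section 4).

Several methods lower the cost of the inner simulation. Kohler, Krzyżak and Walk (2008) also estimate the inner expectations by regression, and keep universal consistency with fewer nested steps. Belomestny, Schoenmakers and Dickmann (2013) combine increasing inner sample sizes in a multilevel scheme. Belomestny, Häfner and Urusov (2018) use control variates. Belomestny, Bender and Schoenmakers (2009) avoid nesting by using the increments of an underlying Brownian motion, which requires knowledge of the model beyond samples of $X$. The unbiased estimates of Zhou et al. (2021) and Syed and Wang (2023) use only samples, but draw an unbounded random number of successors per state. In the other direction, Wu and Rus (2026), following Barber (2020), show that when the states have no atoms, distribution-free confidence bounds based on independent paths alone cannot improve on the value of a clairvoyant decision maker.

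In this article we show that one inner sample per state is enough. Theorem 1 replaces the condition $l/\log n\to\infty$ by $l\ge1$ and bounded payoffs by integrable ones. It gives convergence in $L_1$, and almost sure convergence for suitable approximations of the continuation values. To our knowledge this is the first universally consistent upper bound that uses only samples of the process and a bounded number of successors per visited state. For bounded payoffs, Theorems 2 and 3 determine the best possible error as a function of $n$, $l$, the regression error and a margin exponent $\alpha<2$. They match for $T\ge3$ and regression error at most one, up to a factor of order at most $\log^2T$.

Some of our tools are familiar. Estimating a squared conditional mean by the product of two conditionally independent samples is the double sampling of Baird (1995). Cheridito and Gersey (2021) and Abbas-Turki, Crépey and Saadeddine (2022) use it to validate regression estimates. We also use the dyadic decomposition from the Rademacher–Menshov inequality, a margin condition like that of Belomestny (2011), and the random sign method for lower bounds (Ingster and Suslina (2003)). The new ingredient is a pathwise quadratic majorant of the maximum in (1) with adapted weights, which allows the outer path to serve as one of the two samples.

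Section 2 defines the estimate and Section 3 states the results. Section 4 compares the estimate with (2) in an explicit example. Section 5 contains the proofs and Section 6 concludes.

## 2 Definition of the estimate

An *$l$-nested path* is an array $(X_t^{(j)})_{0\le t\le T,\,0\le j\le l}$ with outer path $X_t=X_t^{(0)}$, generated as follows. The $X_0^{(j)}$ are independent copies of $X_0$. Given all variables up to date $t$, the $X_{t+1}^{(j)}$ are independent draws from the transition law at $X_t$. For constant $X_0$ these are exactly the data used in (2). We assume $l\ge1$.

We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable. For tuples $g=(g_0,\dots,g_{T-1})$ and $g'$ of measurable functions we put

$$\Delta_p(g,g')=\sum_{t=0}^{T-1}\|g_t(X_t)-g'_t(X_t)\|_p .$$

Let $K=1+\lfloor\log_2T\rfloor$. Let $\mathcal I$ be the family of dyadic intervals $\{i2^k,\dots,(i+1)2^k-1\}$ contained in $\{0,\dots,T-1\}$. Define a quadratic form $Q$ and its coefficients $c_{s,t}$ by

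$$Q(x)=2K\sum_{I\in\mathcal I}\Big(\sum_{s\in I}x_s\Big)^2=\sum_{0\le s\le t<T}c_{s,t}\,x_sx_t .$$

In a first step, suppose that all $f_t$ and $g_t$ are bounded, and fix $\eta>0$. Let $u_t$ be as in Section 1. For $0\le t<T$ let $a_t$ and $b_t$ be the averages of

$$u_{t+1}(X_{t+1}^{(j)})-g_t(X_t)$$

over the even and over the odd $j\in\{0,\dots,l\}$, respectively. Each average has at least $l/2$ terms. Let $\tau$ be the first $t<T$ with $g_t(X_t)\le f_t(X_t)$, and $\tau=T$ if there is none. Put

$$\gamma_t=\min_{s\le t}|g_s(X_s)-f_s(X_s)|,\qquad w_t=\max\{\gamma_t,\eta\}^{-1/2},\qquad \gamma=\gamma_{T-1},\qquad w=w_{T-1},$$

and

$$S=\frac1{l+1}\sum_{j=0}^lu_0(X_0^{(j)})+\sum_{t<\tau}b_t,\qquad H=\sum_{0\le s\le t<T}c_{s,t}\,w_sw_t\,b_sa_t .$$

Our replacement for (2) is

$$Z=S+(\eta-\gamma)^++\tfrac14H.\tag{3}$$

The term $S$ estimates the value of the stopping rule $\tau$. The other two terms bound, in expectation, what any other rule could gain over it. Given $a_t$, $b_t$ and $w_t$, running sums over each $I\in\mathcal I$ yield $H$ in $O(TK)$ operations.

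In a second step we allow integrable payoffs. Write $[z]_\beta=\max\{-\beta,\min\{\beta,z\}\}$ and $F=\max_t|f_t(X_t)|$. Let $q^\beta$ be the continuation values for the payoffs $[f_t]_\beta$. For a parameter $\vartheta=(g,\beta,\eta)$, let $Z^\circ(\vartheta)$ be (3) computed with $[f_t]_\beta$ and $[g_t]_\beta$, and put

$$Z(\vartheta)=Z^\circ(\vartheta)+(F-\beta)^+ .$$

Finally we choose $\vartheta$ by splitting the sample. Let $\mathcal G_n$ be a nonempty set of at most $n$ tuples $g$, which may depend on learning data. Put $k_n=\lceil n^{1/8}\rceil$ and

$$\mathcal P_n=\mathcal G_n\times\{1,2,\dots,k_n\}\times\{1,1/2,\dots,1/k_n\}.$$

Generate a testing sample and an evaluation sample, each of $n$ independent $l_n$-nested paths, independently of each other and of the learning data. As $n$ varies, their outer paths are the first $n$ members of two fixed sequences. Let $\bar Z_n'(\vartheta)$ and $\bar Z_n(\vartheta)$ be the averages of $Z(\vartheta)$ over the testing and the evaluation sample. The estimate is

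$$\hat V_0=\bar Z_n(\hat\vartheta),\qquad \hat\vartheta=\arg\min_{\vartheta\in\mathcal P_n}\bar Z_n'(\vartheta),\tag{4}$$

with ties broken in a fixed order.

## 3 Main theorems

**Theorem 1** *Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process with $\mathbf E|f_t(X_t)|<\infty$ for all $t$. Let $l_n\ge1$ be arbitrary, for instance $l_n=1$ for all $n$. Then the estimate (4) satisfies $\mathbf E\hat V_0\ge V_0$ for every $n$. If, for all sufficiently large $\beta\in\mathbb N$,*

$$\min_{g\in\mathcal G_n}\Delta_2(g,q^\beta)\to0\quad\text{in probability},\tag{5}$$

*then $\mathbf E|\hat V_0-V_0|\to0$. If (5) holds almost surely, then also $\hat V_0\to V_0$ almost surely.*

For bounded payoffs we have $q^\beta=q$ for large $\beta$. If $\mathcal G_n$ consists of a single regression estimate, (5) is then exactly condition (10) of Kohler (2009). Moreover, (5) can be ensured without any assumption on the process.

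**Corollary 1** *Let $l_n=1$. The following statements hold for every $\mathbb R^d$-valued Markov process with integrable payoffs.*

*(a) For $\beta\le k_n$, estimate $q^\beta$ by backward recursion with partitioning estimates (averages over cells, with value zero on empty cells), using cubes of side $n^{-1/(2d)}$ and $n$ new paths at each date. If $\mathcal G_n$ consists of these estimates, then $\mathbf E|\hat V_0-V_0|\to0$.*

*(b) Enumerate the $T$-tuples of rational linear combinations of indicators of boxes with rational corners. If $\mathcal G_n$ contains the first $\lceil n/2\rceil$ of them, then $\hat V_0\to V_0$ almost surely and in $L_1$.*

**Proof.** The functions in (b) are dense in $L_2(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$, so (5) holds surely.

For (a), fix $\beta$ and denote the estimates by $\hat q_t$. Let $\bar q_t$ be the partitioning estimate computed from the same paths with the true value function of the truncated problem at date $t+1$. Partitioning estimates with side $h_n\to0$ and $nh_n^d\to\infty$ have expected squared $L_2$ error tending to zero whenever the response is square integrable (Györfi et al. (2002), Theorem 4.2). This applies to $\bar q_t$.

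The weights $\omega_i$ of the estimate satisfy $\mathbf E\sum_i\omega_i(X_t)\varphi(X_{t,i})\le\mathbf E\varphi(X_t)$ for $\varphi\ge0$, as one sees by exchanging $X_t$ and the $i$-th sample point $X_{t,i}$ in the $i$-th term. Jensen's inequality therefore gives

$$\mathbf E\int|\hat q_t-\bar q_t|^2\,d\mathbf P_{X_t}\le \mathbf E\int|\hat q_{t+1}-q^\beta_{t+1}|^2\,d\mathbf P_{X_{t+1}}\qquad(t<T-1).$$

Since $\hat q_{T-1}=\bar q_{T-1}$, backward induction proves (5). □

**Remark 1.** If $|f_t|\le L$, then $|Z(\vartheta)|\le C_n=8K^2T^2k_n^3+L$ on $\mathcal P_n$ (see Section 5.2). By Hoeffding's inequality, $\hat V_0+C_n\sqrt{2\log(1/\varepsilon)/n}$ is at least $V_0$ with probability at least $1-\varepsilon$, for every $n$. The added term tends to zero, so one inner sample also gives consistent upper confidence bounds.

The inner sample cannot be dropped. The next statement is the version for expectations of the obstruction in Barber (2020) and Wu and Rus (2026, Theorem 1). We include it, with their resampling argument, to show that Theorem 1 is sharp.

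**Proposition 1** *Fix bounded payoffs. Let $\tilde V$ be a bounded function of $n$ independent paths such that $\mathbf E\tilde V\ge V_0$ for every Markov process. If $X_0$ is constant and $X_1,\dots,X_T$ have no atoms, then $\mathbf E\tilde V\ge\mathbf E\max_{1\le t\le T}f_t(X_t)$.*

**Proof.** Draw a table of $N$ independent paths. Almost surely they are pairwise different at each date $t\ge1$. The uniform distribution on the table is therefore a Markov process whose future is known at date 1. Its price is at least the table average of $\max_{t\ge1}f_t(X_t)$. With probability at least $1-n^2/N$, a sample of size $n$ from the table uses distinct rows. Averaged over the table, such a sample consists of independent paths of the original process. Take expectations and let $N\to\infty$. □

For example, take $T=2$, $X_0=0$, independent uniform $X_1,X_2$ on $[0,1]$, and $f_t(x)=[x]_1$. The bound is $2/3$, whereas $V_0=5/8$.

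For the rate of convergence we use the margin condition

$$\mathbf P\Big\{\min_{t<T}|q_t(X_t)-f_t(X_t)|\le x\Big\}\le Bx^\alpha\qquad(x>0).\tag{6}$$

It always holds with $\alpha=0$ and $B=1$. Put

$$\psi_\alpha(n,l,\delta)=\Big(\delta^4+\frac1{nl^2}\Big)^{\frac{1+\alpha}{4+\alpha}}+\frac{\delta+l^{-1/2}}{\sqrt n}.$$

In the following results $g$ is fixed. For a regression estimate they apply conditionally on the learning data.

**Theorem 2** *Let $|f_t|\le L$ and $|g_t|\le L$ for all $t$, let (6) hold with $0\le\alpha<2$, and let $\Delta_4(g,q)\le\delta$. For $n,l\in\mathbb N$ let $\bar Z_n$ be the average of (3) over $n$ independent $l$-nested paths, with*

$$\eta=\Big(K^4\Big(\delta^4+\frac1{nl^2}\Big)\Big)^{1/(4+\alpha)} .$$

*Then*

$$\|\bar Z_n-V_0\|_2\le c\,K^{\frac{4+4\alpha}{4+\alpha}}\,\psi_\alpha(n,l,\delta),$$

*where $c$ depends only on $L$, $B$ and $\alpha$. The inequality $\mathbf E\bar Z_n\ge V_0$ holds even if (6) or the bound on $\Delta_4(g,q)$ fails.*

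**Theorem 3** *Let $T\ge3$, $0\le\alpha<2$, $0\le\delta\le1$ and $n,l\in\mathbb N$. Let $\tilde V$ be any estimate computed from $f$, $g$ and $n$ independent $l$-nested paths. Assume that $\mathbf E\tilde V\ge V_0$ for every Markov process and all $f,g$ bounded in absolute value by $2$. Then there are a process and functions $f,g$ satisfying the assumptions of Theorem 2 with $L=2$ and $B=1$ such that*

$$\|\tilde V-V_0\|_2\ge c\,\psi_\alpha(n,l,\delta),$$

*where $c>0$ is an absolute constant.*

Without a margin condition the optimal order is thus $\delta+l^{-1/2}n^{-1/4}$. For $l=1$ it can be attained without knowing $\delta$.

**Corollary 2** *Let $|f_t|,|g_t|\le L$, $l=1$ and $\Delta_4(g,q)\le1$. Use (3), and choose $\eta$ from $\{2^jKn^{-1/4}:0\le j\le\lceil\log_2n\rceil\}$ by splitting the sample as in (4). The resulting estimate $\hat V_0$ satisfies $\mathbf E\hat V_0\ge V_0$ and*

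$$\|\hat V_0-V_0\|_2\le cK\big(\Delta_4(g,q)+n^{-1/4}\big),$$

*where $c$ depends only on $L$.*

## 4 Application to an explicit example

We compare (2) and (3) in a model where no simulation is needed. Let $T=2$, let $X_0$ be constant and let $f_0=-2$. With probability $p$, the payoff at date 1 is $0$ and the final payoff is a random sign $Y$ with mean $-h$, where $0\le h\le1/2$. Otherwise these two payoffs are $-2$ and $0$. Then $V_0=0$. Both methods are given the exact continuation values, $g=q$.

The expectation of (2) is $p\,\mathbf E\bar Y^+$, where $\bar Y$ is the average of $l$ independent copies of $Y$.

First let $p=1$, $h=0$ and $l=1$. The usual estimate has bias $1/2$ for every $n$. In (3) we have $S=\gamma=a_0=b_0=0$ and $c_{1,1}=8$, so $Z=\eta+2YY'/\eta$ with an independent copy $Y'$ of $Y$. The mean squared error of $\bar Z_n$ is $\eta^2+4/(n\eta^2)$. For $\eta^2=2/\sqrt n$ this gives

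$$\|\bar Z_n-V_0\|_2=2n^{-1/4}.$$

Next let $h>0$ and $p=h^\alpha$, so that (6) holds with $B=1$. The centred variable $\xi=\bar Y+h$ satisfies $\mathbf E\xi^2\ge3/(4l)$ and $\mathbf E\xi^4\le 48/l^2$. By Hölder's inequality, $\mathbf E|\xi|\ge c_0/\sqrt l$ for an absolute constant $c_0\in(0,1]$. For $h=c_0/(4\sqrt l)$ we get $\mathbf E\bar Y^+\ge\frac12\mathbf E|\xi|-h\ge h$.

Hence the worst-case bias of (2) is at least of order $l^{-(1+\alpha)/2}$, however large $n$ is. In Theorem 2 this term is replaced by $(nl^2)^{-(1+\alpha)/(4+\alpha)}$. For instance, let $\alpha=1$ and $\delta=0$. The new estimate has error of order at most $n^{-2/5}$ for $l=1$, and it reaches the order $(nl)^{-1/2}$ once $l\ge n^{1/3}$. The usual estimate needs $l$ at least of order $n$ for this. These comparisons concern prescribed $n$ and $l$. We do not claim a smaller order of total cost when $l$ is unrestricted.

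## 5 Proofs

### 5.1 Two lemmas

In this subsection $|f_t|,|g_t|\le L$, and $\eta>0$ is arbitrary. We omit the argument $X_t$ of functions evaluated on the outer path. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, and let $\mathcal E$ be generated by all $X_t^{(j)}$ with even $j$. In particular $\mathcal E$ contains the outer path. Given $\mathcal E$, the $X_{t+1}^{(j)}$ with odd $j$ are independent, each with the transition law at $X_t$.

Let $a_t^*,b_t^*$ be defined as $a_t,b_t$, with $(v,q)$ in place of $(u,g)$. Put

$$a_t'=a_t-a_t^*,\qquad b_t'=b_t-b_t^*,\qquad r_t=\mathbf E\{u_{t+1}\mid\mathcal F_t\}-g_t=\mathbf E\{a_t'\mid\mathcal F_t\}.$$

We have $|u_t-v_t|\le|g_t-q_t|$ and $u_T=v_T$. So for $p\ge1$ the inequalities of Minkowski and Jensen give

$$\max\Big\{\sum_t\|a_t'\|_p,\ \sum_t\|b_t'\|_p,\ \sum_t\|r_t\|_p\Big\}\le2\Delta_p(g,q).\tag{7}$$

The intervals in $\mathcal I$ have $K$ possible lengths, and those of equal length are disjoint. Every interval $I'\subseteq\{0,\dots,T-1\}$ is the disjoint union of its maximal dyadic subintervals, of which there are at most two of each length. Together with the Cauchy–Schwarz inequality this yields

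$$0\le c_{s,t}\le4K^2,\qquad \Big(\sum_{s\in I'}x_s\Big)^2\le Q(x)\le2K^2\Big(\sum_s|x_s|\Big)^2 .\tag{8}$$

**Lemma 1** *We have $\mathbf EZ\ge V_0$, and*

$$\mathbf EZ-V_0\le\eta+2K^2\Delta_2(g,q)^2/\eta,\tag{9}$$

$$\mathbf EZ-V_0\le\mathbf E(\eta-\gamma)^++2K^2\|w^2\|_2\,\Delta_4(g,q)^2.\tag{10}$$

**Proof.** Put $R_t=\sum_{s<t}r_s$ and $G=Q(w_0r_0,\dots,w_{T-1}r_{T-1})$. Since $\mathbf E\{b_s\mid\mathcal E\}=r_s$, we have $\mathbf ES=\mathbf E\{u_0+R_\tau\}$. For $s\le t$, conditioning first on $\mathcal E$ and then on $\mathcal F_t$ gives

$$\mathbf E\{w_sw_tb_sa_t\}=\mathbf E\{w_sw_tr_sa_t\}=\mathbf E\{w_sw_tr_sr_t\}.$$

Hence $\mathbf EH=\mathbf EG$.

The process $M_t=\sum_{s<t}(u_{s+1}-g_s)-R_t$ is a martingale with $M_0=0$. Rearranging its sum gives

$$f_t-M_t=u_0+R_t-D_t,\qquad D_t=(u_t-f_t)+\sum_{s<t}(u_s-g_s).$$

All terms of $D_t$ are nonnegative, and $D_\tau=0$. Optional stopping yields $\mathbf ES=\mathbf Ef_\tau\le V_0$.

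Fix a path and a date $t\ne\tau$, and put $m=\min\{t,\tau\}$ and $m'=\max\{t,\tau\}$. If $t<\tau$, then $D_t\ge g_t-f_t\ge\gamma_t$. If $t>\tau$, then $D_t\ge f_\tau-g_\tau\ge\gamma_\tau$. In both cases $D_t\ge\gamma_m$.

The numbers $w_m/w_s$, $s\ge m$, are positive, nonincreasing and start at one. By summation by parts,

$$w_m(R_{m'}-R_m)=\sum_{s=m}^{m'-1}\frac{w_m}{w_s}\,w_sr_s$$

is a convex combination of the sums $\sum_{s=m}^kw_sr_s$, $m\le k<m'$. Thus (8) implies

$$|R_t-R_\tau|\le w_m^{-1}\sqrt G\le w_m^{-2}+G/4 .$$

Since $w_m^{-2}-\gamma_m=(\eta-\gamma_m)^+\le(\eta-\gamma)^+$, we obtain the pathwise inequality

$$\max_{0\le t\le T}(f_t-M_t)\le u_0+R_\tau+(\eta-\gamma)^++G/4 .$$

The right-hand side has expectation $\mathbf EZ$, so (1) gives $V_0\le\mathbf EZ$. Finally, $\mathbf ES\le V_0$ and (8) give

$$\mathbf EZ-V_0\le\mathbf E(\eta-\gamma)^++\frac{K^2}2\,\mathbf E\Big\{w^2\Big(\sum_t|r_t|\Big)^2\Big\}.$$

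In view of (7), inequality (9) follows from $w^2\le1/\eta$, and (10) follows from the Cauchy–Schwarz inequality. □

**Lemma 2** *If $\Delta_4(g,q)\le\delta$, then, with an absolute constant $c$,*

$$\sqrt{\mathbf{Var}\,S}\le3\delta+\frac{4L}{\sqrt l},\qquad \|H\|_2\le cK^2\Big(\frac{\delta^2}\eta+\frac{L^2\|w^2\|_2}l\Big).$$

**Proof.** In the first step we bound the conditional variances $\sigma_t^2=\mathbf{Var}\{v_{t+1}\mid\mathcal F_t\}$. Since $0\le L-v_t\le L-q_t$,

$$\sigma_t^2\le\mathbf E\{(L-v_{t+1})^2\mid\mathcal F_t\}-(L-v_t)^2 .$$

Summing gives

$$\mathbf E\Big\{\sum_{t\ge s}\sigma_t^2\,\Big|\,\mathcal F_s\Big\}\le4L^2.\tag{11}$$

Put $A_t=\sum_{s\le t}w_s^2\sigma_s^2$ and $A=A_{T-1}$. The sequence $\Lambda_t=A_tw_t^2$, with $\Lambda_{-1}=0$, is adapted and nondecreasing. By (11),

$$\mathbf EA^2\le2\,\mathbf E\sum_t\Lambda_t\sigma_t^2=2\,\mathbf E\sum_s(\Lambda_s-\Lambda_{s-1})\sum_{t\ge s}\sigma_t^2\le8L^2\,\mathbf E\{Aw^2\}.$$

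Therefore

$$\|A\|_2\le8L^2\|w^2\|_2.\tag{12}$$

In the second step we treat $S$. By (7), it differs by at most $3\delta$ in $L_2$ from

$$\frac1{l+1}\sum_{j=0}^lv_0(X_0^{(j)})+\sum_{t<\tau}b_t^* .$$

The first term has variance at most $L^2/l$. Given $\mathcal E$, the $b_t^*$ are independent and centred, with variances at most $2\sigma_t^2/l$. By (11), the second term has variance at most $8L^2/l$. This proves the first assertion.

In the third step we treat $H$. Write $H=H(b,a)$ as a bilinear form and expand it into four terms. Put $U=\sum_tw_t(|a_t'|+|b_t'|)$, so that $\|U\|_4\le4\delta/\sqrt\eta$ by (7). By (8),

$$|H(b',a')|\le4K^2U^2 .$$

In $H(b^*,a')$ the coefficient of $w_sb_s^*$ is $\mathcal E$-measurable and at most $4K^2\sum_tw_t|a_t'|$ in absolute value. Conditioning on $\mathcal E$ gives

$$\mathbf EH(b^*,a')^2\le32K^4\,\mathbf E\{U^2A\}/l .$$

For $\tilde b\in\{b',b^*\}$ write $H(\tilde b,a^*)=\sum_tC_tw_ta_t^*$, where $C_t=\sum_{s\le t}c_{s,t}w_s\tilde b_s$. Let $\mathcal H_t$ be generated by all variables up to date $t$ and by the $X_{t+1}^{(j)}$ with odd $j$. Then $C_tw_t$ and all earlier summands are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the variable $a_t^*$ is centred with variance at most $2\sigma_t^2/l$. The summands are therefore orthogonal, and

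$$\mathbf EH(\tilde b,a^*)^2\le\frac2l\sum_t\mathbf E\{C_t^2w_t^2\sigma_t^2\}.$$

For $\tilde b=b'$ we have $|C_t|\le4K^2U$. For $\tilde b=b^*$ we have $\mathbf E\{C_t^2\mid\mathcal E\}\le32K^4A/l$. Hence

$$\mathbf EH(b',a^*)^2\le32K^4\,\mathbf E\{U^2A\}/l,\qquad \mathbf EH(b^*,a^*)^2\le64K^4\,\mathbf EA^2/l^2 .$$

Since $\mathbf E\{U^2A\}\le\|U\|_4^2\|A\|_2$, the four bounds give $\|H\|_2\le cK^2(\|U\|_4^2+\|A\|_2/l)$. Now apply (12). □

### 5.2 Proof of Theorem 1

Put $J(\vartheta)=\mathbf EZ(\vartheta)$ for fixed $\vartheta$, and $\rho(\beta)=\mathbf E(F-\beta)^+$. Since $F$ is integrable, $\rho(\beta)\to0$ as $\beta\to\infty$.

In the first step we bound $J$. Truncating the payoffs at $\beta$ changes the price by at most $\rho(\beta)$, and $|[g_t]_\beta-q_t^\beta|\le|g_t-q_t^\beta|$. Lemma 1 gives

$$V_0\le J(g,\beta,\eta)\le V_0+2\rho(\beta)+\eta+2K^2\Delta_2(g,q^\beta)^2/\eta.\tag{13}$$

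The evaluation sample is independent of $\hat\vartheta$, so $\mathbf E\hat V_0=\mathbf EJ(\hat\vartheta)\ge V_0$.

In the second step we show that

$$W_n=\max_{\vartheta\in\mathcal P_n}|\bar Z_n(\vartheta)-J(\vartheta)|\to0\quad\text{almost surely and in }L_1.\tag{14}$$

On $\mathcal P_n$ we have

$$|Z^\circ(\vartheta)|\le\beta+2T\beta+1+4K^2T^2\beta^2/\eta\le8K^2T^2k_n^3 .$$

Apply Hoeffding's inequality conditionally on the learning data, and note that $k_n^6\le64n^{3/4}$. The probability that the average of $Z^\circ(\vartheta)$ deviates from its mean by more than $n^{-1/16}$ for some $\vartheta\in\mathcal P_n$ is at most $2nk_n^2\exp(-c_Tn^{1/8})$, where $c_T>0$ depends only on $T$. This is summable, even after multiplication by $k_n^3$. So the maximal deviation for $Z^\circ$ tends to zero almost surely and in $L_1$.

Let $\rho_n(\beta)$ be the sample average of $(F-\beta)^+$. Both $\rho_n$ and $\rho$ are nonnegative and nonincreasing. For every $\beta_0\in\mathbb N$ it follows that

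$$\sup_{\beta\in\mathbb N}|\rho_n(\beta)-\rho(\beta)|\le\sum_{\beta=1}^{\beta_0}|\rho_n(\beta)-\rho(\beta)|+\rho(\beta_0).$$

By the law of large numbers the sum tends to zero almost surely and in $L_1$. Letting $\beta_0\to\infty$ proves (14). The same holds for the corresponding quantity $W_n'$ of the testing sample.

In the third step we combine these bounds. The definition of $\hat\vartheta$ and the inequality $J\ge V_0$ imply

$$|\hat V_0-V_0|\le W_n+2W_n'+\Big(\min_{\mathcal P_n}J-V_0\Big).\tag{15}$$

The last term is nonnegative. Taking $\beta=\eta=1$ shows that it is bounded by a constant. For fixed $\beta,k\in\mathbb N$ and large $n$, (13) bounds it by

$$2\rho(\beta)+1/k+2K^2k\min_{g\in\mathcal G_n}\Delta_2(g,q^\beta)^2 .$$

As $\beta$ and $k$ can be taken arbitrarily large, the last term in (15) tends to zero in the same sense as (5). By boundedness it also tends to zero in $L_1$. □

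### 5.3 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Lemma 1 gives $\mathbf E\bar Z_n\ge V_0$. Below, $c$ denotes constants depending only on $L$, $B$ and $\alpha$. The choice of $\eta$ implies

$$K^2\delta^2\le\eta^{2+\alpha/2},\qquad \frac{K^2}{l\sqrt n}\le\eta^{2+\alpha/2},\qquad \eta^{1+\alpha/4}\le K(\delta+l^{-1/2}).\tag{16}$$

The minimum in (6) differs from $\gamma$ by at most $\sum_t|g_t-q_t|$. For $x\ge\eta$, Markov's inequality and $\delta^4\le\eta^{4+\alpha}$ give

$$\mathbf P\{\gamma\le x\}\le B(2x)^\alpha+\delta^4/x^4\le cx^\alpha .$$

Consequently $\mathbf E(\eta-\gamma)^+\le c\eta^{1+\alpha}$ and $\|(\eta-\gamma)^+\|_2\le c\eta^{1+\alpha/2}$. Since $\alpha<2$, we also have

$$\mathbf Ew^4\le\sum_{k\ge0}(2^k\eta)^{-2}\,\mathbf P\{\gamma\le2^{k+1}\eta\}\le c\eta^{\alpha-2}.$$

By (10) and (16), the bias is at most $c\eta^{1+\alpha}$. By Lemma 2 and (16),

$$\begin{aligned}\sqrt{\mathbf{Var}\,\bar Z_n}&\le\frac c{\sqrt n}\Big(\delta+l^{-1/2}+\eta^{1+\alpha/2}+\frac{K^2\delta^2}\eta+\frac{K^2\eta^{\alpha/2-1}}l\Big)\\ &\le c\,\frac{\delta+l^{-1/2}+\eta^{1+\alpha/2}}{\sqrt n}+c\eta^{1+\alpha}.\end{aligned}$$

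Now use $\eta^{1+\alpha/2}\le\eta^{1+\alpha}+\eta^{1+\alpha/4}$ and the last inequality in (16). We obtain

$$\|\bar Z_n-V_0\|_2\le c\eta^{1+\alpha}+cK(\delta+l^{-1/2})/\sqrt n,$$

which implies the assertion. □

**Proof of Corollary 2.** Put $\delta=\Delta_4(g,q)$. The inequality $\mathbf E\hat V_0\ge V_0$ and the bound (15) hold as before, with the grid for $\eta$ in place of $\mathcal P_n$. The grid contains a point between $K\max\{\delta,n^{-1/4}\}$ and twice this number. By (9), the last term in (15) is at most $4K\max\{\delta,n^{-1/4}\}$.

The variable $S$ does not depend on $\eta$, and $(\eta-\gamma)^+$ lies in an interval of length $2L$. Bound the maximum over the grid by a sum, and apply Lemma 2 with $w^2\le1/\eta$. This gives

$$\|W_n\|_2=\|W_n'\|_2\le\frac c{\sqrt n}\Big(1+\sum_\eta\big(1+K^2/\eta\big)\Big)\le cKn^{-1/4}.\qquad\Box$$

### 5.4 Proof of Theorem 3

The quantity $\psi_\alpha(n,l,\delta)$ is at most the sum of

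$$(nl)^{-1/2},\qquad(nl^2)^{-\frac{1+\alpha}{4+\alpha}},\qquad\delta n^{-1/2},\qquad\delta^{\frac{4+4\alpha}{4+\alpha}} .$$

It suffices to prove the lower bound for each of these four terms. Call a process *admissible* if, together with the given $f$ and $g$, it satisfies the assumptions of Theorem 2 with $L=2$ and $B=1$.

We use two elementary comparisons. In both, $f$ and $g$ are fixed, and $P_0,P_1$ are laws of the whole sample.

**(A)** Let $P_0$ come from an admissible process with price zero. Let $P_1\ll P_0$ be a finite mixture over arbitrary processes with average price $\Gamma$, and suppose that $\int(dP_1/dP_0)^2dP_0\le4$. Since $\tilde V$ is biased high,

$$\Gamma\le\int\tilde V\,dP_1\le2\Big(\int\tilde V^2dP_0\Big)^{1/2}.$$

So the root mean squared error under $P_0$ is at least $\Gamma/2$.

**(B)** Let $P_0$ and $P_1$ be finite mixtures over admissible processes, all with price $0$ and all with price $\Gamma$, respectively. Suppose that their total variation distance is at most $1/2$. Since $x^2+(x-\Gamma)^2\ge\Gamma^2/2$,

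$$\int\tilde V^2dP_0+\int(\tilde V-\Gamma)^2dP_1\ge\Gamma^2/4 .$$

So the root mean squared error is at least $\Gamma/\sqrt8$ for one of the processes.

All processes below have finitely many states, coded as points of $\mathbb R^d$. Each state records the history, and $X_0$ is constant. The final payoff is a variable $Y\in[-1,1]$ which is revealed at date 2 or 3. From then on the process is deterministic and we put $g_t=q_t=Y$. All payoffs before date $T$ are $-2$, except at certain *critical* states at date 1, where the payoff is $0$.

At noncritical states we have $|q_t-f_t|\ge1$. Hence (6) holds with $B=1$ if there are no critical states. It also holds if, for some $h\in(0,1]$, the critical states have total probability $h^\alpha$ and satisfy $|q_1|\ge h$.

*First term.* There is a single, noncritical state at date 1, and $Y$ is a random sign drawn at date 2. Under $P_0$ its mean is zero, and we take $g$ to be the continuation values of this process. Under $P_1$ its mean is $\mu=(n(l+1))^{-1/2}$. The sample contains $n(l+1)$ independent signs, so

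$$\int(dP_1/dP_0)^2dP_0=(1+\mu^2)^{n(l+1)}\le e .$$

Apply (A) with $\Gamma=\mu$.

*Second term.* If $l^\alpha>n^2$, then $n^{2-\alpha}\le l^{3\alpha}$, which says that the second term is at most the first. So assume $l^\alpha\le n^2$, and put

$$h=\tfrac14(nl^2)^{-1/(4+\alpha)},\qquad p=h^\alpha .$$

Then $lh^2\le1/16$.

With probability $p$, the state $X_1$ is critical and carries a label $\nu$ that is uniform on $\{1,\dots,N\}$. In this case $Y$ is a random sign drawn at date 2. Otherwise $Y=0$. Under $P_0$ the sign has mean $-h$, and $g$ consists of the continuation values of this process. This process is admissible and has price zero.

For $s\in\{-1,1\}^N$ consider the process in which the sign has mean $-h+2hs_\nu$. Let $P_1$ be the uniform mixture over $s$. The average price is $\Gamma=ph/2=h^{1+\alpha}/2$.

Put $\kappa=4h^2/(1-h^2)$. For one sign drawn at label $\nu$, the product of the likelihood ratios belonging to $s$ and $s'$ has $P_0$-expectation $1+\kappa s_\nu s_\nu'$. With independent uniform $s$ and $s'$ it follows that

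$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbf E\Big(1-p+\frac pN\sum_{\nu=1}^N(1+\kappa s_\nu s'_\nu)^{l+1}\Big)^n .$$

By the law of large numbers and bounded convergence, as $N\to\infty$ this tends to

$$\Big(1-p+p\,\frac{(1+\kappa)^{l+1}+(1-\kappa)^{l+1}}2\Big)^n\le\exp\Big(np\big(\cosh((l+1)\kappa)-1\big)\Big).$$

Here $(l+1)\kappa\le9lh^2\le1$, and $\cosh x-1\le x^2$ on $[0,1]$. The exponent is therefore at most $81\,nl^2h^{4+\alpha}<1$. So (A) applies for large $N$.

For the remaining two terms we may assume $\delta>0$.

*Third term.* There are no critical states. The state $X_1$ carries a uniform label $\nu\in\{1,\dots,N\}$, and $Y=\delta s_\nu/2$ is revealed at date 2, where $s\in\{-1,1\}^N$. Put $g_0=g_1=0$. Then $\Delta_4(g,q)\le\delta$, so all these processes are admissible.

Let $\mu=1/(4\lceil\sqrt n\rceil)$ and let $N$ be a multiple of $2/\mu$. Let $P_0$ and $P_1$ be the uniform mixtures over the vectors $s$ with coordinate average $0$ and $\mu$, respectively. The prices are $0$ and $\Gamma=\delta\mu/2$.

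The sample reveals $s$ only at the labels of the $n$ outer paths. As $N\to\infty$, these labels are distinct with probability tending to one, and the revealed signs become independent. The total variation distance thus tends to that between $n$ independent signs with mean $0$ and $n$ independent signs with mean $\mu$. The latter is at most $\frac12((1+\mu^2)^n-1)^{1/2}<1/2$. So (B) applies for large $N$.

*Fourth term.* Put $h=(\delta/9)^{4/(4+\alpha)}\le1/3$ and $p=h^\alpha$. With probability $p$, the state $X_1$ is critical and carries a uniform label $\nu\in\{1,\dots,N\}$, where $N$ is even. At date 2 a fair sign $\varepsilon$ is added to the state, and at date 3 the value $Y$ is revealed. On the noncritical branch $Y=0$. On the critical branch,

$$Y=-h+2hs_\nu\varepsilon\quad\text{(family 0)},\qquad Y=-h+2hs_\nu\quad\text{(family 1)},$$

where $s\in\{-1,1\}^N$ has sum zero. Put $g_0=0$. Put $g_1=g_2=-h$ on the critical branch and $g_1=g_2=0$ on the other.

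In family 0 we have $q_1=-h$ at critical states, and the price is zero. In family 1 we have $q_1\in\{h,-3h\}$ there, and the price is $\Gamma=h^{1+\alpha}/2$. In both families

$$\Delta_4(g,q)\le ph/2+4hp^{1/4}\le5h^{1+\alpha/4}\le\delta,$$

so all these processes are admissible.

Let $P_0$ and $P_1$ be the uniform mixtures over $s$ in the two families. Up to date 2, the law of the sample depends neither on $s$ nor on the family. From date 3 on, all inner samples coincide with the outer path, so the only further information is one value of $Y$ per outer path. As $N\to\infty$, the labels of the critical outer paths are distinct with probability tending to one. Given the data up to date 2 with distinct labels, the conditional law of their values $Y$ tends, in both families, to that of independent uniform draws from $\{h,-3h\}$. The total variation distance therefore tends to zero, and (B) applies for large $N$.

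In each of the four cases $\Gamma$ is at least an absolute constant times the term in question. This completes the proof. □

## 6 Conclusion

A quadratic majorant of the dual maximum turns one inner sample per state into an upper bound that is consistent for every $\mathbb R^d$-valued Markov process with integrable payoffs. Bounded estimates based on independent paths alone cannot achieve this. For bounded payoffs, $T\ge3$, a summed $L_4$ regression error of at most one and a margin exponent below two, the same construction has the optimal order of error among high-biased estimates, for all numbers of outer and inner samples, up to a factor of order at most $\log^2T$. We do not know whether this factor can be removed.
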